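# The gap between static and dynamic benchmarks in episodic reinforcement learning with knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reinforcement learning with knapsacks, regret is measured against a linear program that enforces the budgets only in expectation. We determine all exponents with which its value can pull away from that of the best policy obeying hard budgets. For a fixed tabular instance and $K$ episodes, the gap is $\Theta(K^{1/2})$, $\Theta(K^{1/4})$ or $O(K^{1/8})$, and a linear-algebraic invariant decides which. Below $1/8$ there is a continuum: the gap can be $\Theta(K^\alpha)$ for every $\alpha\in(0,1/8]$. Four resources are necessary and sufficient for this continuum. The exponent can be irrational even when all the data are rational.

## 1 Introduction

An agent with hard resource limits is usually compared with a benchmark that does not face them. In the knapsack setting of Brantley et al. (2020), the agent has a total budget for $K$ episodes. Regret is measured against a *static* benchmark, the best policy that meets the budget in expectation. Their Lemma D.1 shows that this benchmark dominates the *dynamic* one, the best history-dependent policy that meets the budget with probability one. We call the difference the *gap*. It is regret that no budget-respecting agent can avoid, even one that knows the model.

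In this paper we ask how the gap of a fixed instance can grow with $K$. Related problems exhibit two behaviors: the gap is bounded when the linear program is nondegenerate, and it can be of order $\sqrt K$ otherwise. One might expect a finite instance to allow nothing in between. We show that the possible exponents are exactly the following.

| Number of resources | Possible exponents of the gap |
|---|---|
| $1$ | $\{0,\frac12\}$ |
| $2$ or $3$ | $\{0,\frac14,\frac12\}$ |
| $4$ or more | $[0,\frac18]\cup\{\frac14,\frac12\}$ |

Two mechanisms produce this table. First, correcting a fluctuation of size $n$ takes about $n$ episodes, and these create a new fluctuation of size $\sqrt n$ (Sections 3 and 4). Second, the square root is concave, so it can pay to gamble on a fluctuation instead of correcting it. The odds are those of a planar random walk avoiding a wedge, and they vary continuously with the angle of the wedge (Section 5).

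**Related work.** Badanidiyuru et al. (2013) use the linear-programming bound for bandits with knapsacks. Under nondegeneracy conditions, bounded or logarithmic losses against it are obtained by Jasin and Kumar (2012), Flajolet and Jaillet (2015), and Kumar and Kleinberg (2022). In degenerate network revenue management the gap can be of order $\sqrt K$, while the loss against the hindsight optimum stays bounded (Bumpensanti and Wang, 2020; Vera and Banerjee, 2021). In that model the randomness does not depend on the decisions. In ours it does, and both mechanisms rely on this.

Similar gaps have been studied for weakly coupled MDPs (Hong et al., 2026) and for allocation with a persistent Markov state (Chen, 2026). Besbes et al. (2025) find a spectrum of regret exponents against the hindsight optimum, generated by the shape of a continuous reward distribution. All our distributions have finite support. We know of no earlier finite instance with a gap exponent in $(0,1/2)$, and no earlier result excluding any such exponent.

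Our invariant is analogous to the singularity degree in facial reduction, which also produces repeated square roots (Sturm, 2000). The wedge exponent and its harmonic function are classical (Spitzer, 1958; Denisov and Wachtel, 2015). We prove the estimates that we need.

## 2 Model and preliminaries

**Constrained MDP and benchmarks.** We use the tabular model of Brantley et al. (2020), with horizon $H$, a fixed initial state and $d$ resources. Each step yields a random reward in $[0,1]$ and a random consumption in $[0,1]^d$. A null action, taken at the start of an episode, makes the episode yield and consume nothing; we call this *idling*. We add the assumption that rewards and consumptions take finitely many values. An instance also specifies $b\in(0,\infty)^d$, and the total budget is $Kb$.

Let $\mathrm{LP}$ be the largest expected episode reward of a policy with expected consumption at most $b$. A *dynamic policy* may use the entire history and must consume at most $Kb$ with probability one. Its *loss* is $K\cdot\mathrm{LP}$ minus its expected reward. The smallest loss is $\mathrm{Gap}(K)$, and the *exponent* of the instance is
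$$\limsup_{K\to\infty}\frac{\ln(1+\mathrm{Gap}(K))}{\ln K}.$$
Constants $c,C>0$ may depend on the instance, never on $K$, and may change between occurrences. We write $|\cdot|$ for the Euclidean norm.

**Plans.** A *plan* is a deterministic rule for one episode, which may use everything observed in that episode. The set $\mathcal P$ of plans is finite. Given its random seed, a dynamic policy picks a plan $a_t$ for episode $t$ as a function of the past.

Plan $a$ has expected reward $r_a$ and random total consumption $Y_a$. Its *drift* is $\mu_a=\mathbb EY_a-b$ and its *noise* is $\eta_a=Y_a-\mathbb EY_a$. For each resource $i$ we add a *slack column* with drift $\mu_i=e_i$ and zero noise. Plans and slack columns together are called *columns*. Mixtures of plans have the same occupation measures as Markov policies (Altman, 1999), so
$$\mathrm{LP}=\max\Big\{\sum_{a\in\mathcal P}x_ar_a:\ x\ge0,\ \sum_{a\in\mathcal P}x_a=1,\ \sum_jx_j\mu_j=0\Big\}.\tag{1}$$

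**Loss decomposition.** Let $J_0$ be the set of columns used by some optimal solution of (1). By strict complementarity, there is a dual optimum $\lambda$ whose reduced costs
$$\Delta_a=\mathrm{LP}-r_a+\langle\lambda,\mu_a\rangle,\qquad \Delta_i=\lambda_i$$
are zero on $J_0$ and positive elsewhere.

For a dynamic policy, let $N_a$ count the plays of plan $a$, let $N_i\ge0$ be the leftover of resource $i$, and let $M$ be the total noise. Counting consumption and using $\mathbb EM=0$ gives
$$\sum_jN_j\mu_j=-M,\qquad \text{loss}=\mathbb E\sum_j\Delta_jN_j.\tag{2}$$

## 3 Warm-up: steering instances and the exponent 1/4

**Steering instances.** Take finitely many finitely supported random *steps* $D_a\in[-1,1]^d$, such that some strictly positive combination of their means is zero. Define an instance with $H=1$ and $b=\mathbf 1/2$. Besides the null action it has one action per step, which consumes $Y_a=(\mathbf 1+D_a)/2$ and earns $\frac12+\frac1{2d}\langle\mathbf 1,Y_a\rangle$.

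The dual solution $\lambda=\mathbf 1/(2d)$ shows that $\mathrm{LP}=3/4$ and that $J_0$ consists exactly of the non-null actions. If $\Sigma$ is the sum of the steps taken, then $N_i=(N_{\rm null}-\Sigma_i)/2$. Hence
$$|\Sigma|\le C\sum_{j\notin J_0}N_j.\tag{3}$$
The agent must therefore steer a random walk back to the origin at time $K$.

**Two examples.** Let $\epsilon$ be a fresh uniform sign. With $d=1$ and the single step $\epsilon$, nothing can be corrected, and the gap is $\Theta(\sqrt K)$.

With $d=2$, take the steps
$$\text{wait}=(\epsilon,0),\qquad\text{push}_\pm=(\pm1,\epsilon).$$
Waiting moves the first coordinate by about $\sqrt K$. Undoing this takes about $\sqrt K$ pushes, which move the second coordinate by about $K^{1/4}$. The gap is $\Theta(K^{1/4})$. Both claims follow from Theorem 4.2.

## 4 General setting

**Depth of an instance.** For a set $J$ of columns, let $\operatorname{cone}J$ be the cone generated by their drifts. Let $L(J)=\operatorname{cone}J\cap(-\operatorname{cone}J)$ be the subspace of fluctuations that $J$ can undo in both directions. Call $J$ *sustainable* if it supports a feasible solution of (1).

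**Definition 4.1.** Starting from $J_0$ and $L_{-1}=\mathbb R^d$, define
$$L_k=L(J_k),\qquad J_{k+1}=\{j\in J_k:\ \eta_j\in L_k\text{ almost surely}\}.$$
The *depth* of the instance is $\ell=\sup\{k:J_k\text{ is sustainable}\}$.

In the first example, $L_0=\{0\}$ and $J_1=\emptyset$, so $\ell=0$. In the second, $L_0$ is the first axis, $J_1=\{\text{wait}\}$ and $J_2=\emptyset$, so $\ell=1$.

**Our policy.** Play a feasible solution supported on $J_\ell$. Undo its noise with $J_{\ell-1}$, undo the new noise with $J_{\ell-2}$, and so on. Pay for the last fluctuation by idling.

**Theorem 4.2.** *An instance of finite depth $\ell$ has $\mathrm{Gap}(K)=O(K^{2^{-\ell-1}})$, and one of infinite depth has $\mathrm{Gap}(K)=O(1)$. Moreover,*
$$\mathrm{Gap}(K)=\Theta(K^{1/2})\ \text{ if }\ell=0,\qquad\mathrm{Gap}(K)=\Theta(K^{1/4})\ \text{ if }\ell=1.$$

The proof is in Appendices A and B.

**Few resources.** The spaces $L_k$ decrease. If $L_k=L_{k-1}$ for some $k\le\ell$, then $J_{k+1}=J_k$ and the depth is infinite. Thus finite depth forces
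$$\mathbb R^d\supsetneq L_0\supsetneq\dots\supsetneq L_\ell,\qquad\text{so}\quad\ell\le d-1.\tag{4}$$
For $d\le2$, Theorem 4.2 therefore covers every case. For $d=3$ one case remains, and there the bound $K^{1/8}$ is far from tight (Appendix A.4).

**Proposition 4.3.** *If $d=3$ and $\ell=2$, then $\mathrm{Gap}(K)=O(K^\beta)$ for every $\beta>0$.*

**Remark 4.4.** Suppose that (1) has a unique optimal solution. Every feasible solution supported on $J_0$ is optimal, so no proper subset of $J_0$ is sustainable, and $\ell\in\{0,\infty\}$. Uniqueness assumptions therefore hide all intermediate exponents.

## 5 Wedge setting

**Setting.** Fix $p\in(1/2,1)$. Put $\theta_0=\pi/(2p)\in(\pi/2,\pi)$, $q_\pm=(\cos\theta_0,\pm\sin\theta_0)$ and $e=(1,0)$. The vectors $q_\pm$ generate a wedge $Q$ around the negative horizontal axis. Let $\zeta$ be uniform on the four unit lattice vectors of the plane. The *wedge instance* is the steering instance in $\mathbb R\times\mathbb R^2\times\mathbb R$ with the six steps
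$$\text{wait}=(\epsilon,0,0),\quad\text{push}_\pm=(\pm1,\zeta,0),\quad\text{slide}_\pm=(0,-q_\pm,0),\quad\text{pull}=(0,-e,\epsilon).$$

**Our policy.** After waiting and pushing, the middle coordinate has size about $K^{1/4}$. If it lies in $Q$, slides remove it without noise. Otherwise pulls are needed, and they cost the square root of the distance to $Q$.

Instead of pulling at once, the policy alternates the two pushes, hoping that the middle coordinate wanders into $Q$. With probability about $(K^{1/4}/K^{1/2})^p$ it first drifts out to distance $K^{1/2}$, and then the cost is $K^{1/4}$. The expected cost is about $K^{(1-p)/4}$. No policy does better (Appendix C).

**Theorem 5.1.** *The wedge instance has $\mathrm{Gap}(K)=\Theta(K^{(1-p)/4})$. If the last coordinate of both slides is replaced by $\epsilon$, then $\mathrm{Gap}(K)=\Theta(K^{1/8})$.*

Only the directions of $q_\pm$ matter in the proof. Taking $q_\pm=(-1/2,\pm1)$ gives an instance with rational data and the irrational exponent
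$$\frac14-\frac{\pi}{8(\pi-\arctan2)}\approx0.057.$$

**Final guarantee.** An instance with only the null action has exponent $0$, and adding an unused resource does not change the gap. Combining these facts with Section 3, Theorem 4.2, (4), Proposition 4.3 and Theorem 5.1 gives the classification.

**Theorem 5.2.** *The set of exponents of instances with $d$ resources is $\{0,\frac12\}$ for $d=1$, is $\{0,\frac14,\frac12\}$ for $d\in\{2,3\}$, and is $[0,\frac18]\cup\{\frac14,\frac12\}$ for $d\ge4$.*

## 6 Conclusions

We have determined every exponent that the gap between the static and dynamic benchmarks can have. Whenever the exponent is positive, no budget-respecting learner has polylogarithmic regret against the static benchmark on that instance.

For $d\ge4$ and finite depth at least two, we bound the exponent but have no general formula for it. We also do not know whether the limit superior in its definition is always a limit.

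## References

- E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.
- A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. FOCS, 2013.
- O. Besbes, Y. Kanoria, A. Kumar. Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances. *Oper. Res.*, 2025.
- K. Brantley, M. Dudík, T. Lykouris, S. Miryoosefi, M. Simchowitz, A. Slivkins, W. Sun. Constrained episodic reinforcement learning in concave-convex and knapsack settings. NeurIPS, 2020.
- P. Bumpensanti, H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Manag. Sci.*, 2020.
- D. Burkholder. Martingale transforms. *Ann. Math. Statist.*, 1966.
- Z. Chen. Online resource allocation with an endogenous Markov state: fewer LP solves earn more. arXiv:2610.09577, 2026.
- D. Denisov, V. Wachtel. Random walks in cones. *Ann. Probab.*, 2015.
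- A. Flajolet, P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv, 2015.
- Y. Hong, X. Zhang, Q. Xie, Y. Chen, W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132, 2026.
- S. Jasin, S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.*, 2012.
- R. Kumar, R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. NeurIPS, 2022.
- F. Spitzer. Some theorems concerning 2-dimensional Brownian motion. *Trans. AMS*, 1958.
- J. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 2000.
- A. Vera, S. Banerjee. The Bayesian prophet: a low-regret framework for online decision making. *Manag. Sci.*, 2021.

## Structure of the supplementary material

Appendices A and B prove the upper and lower bounds of Section 4. Appendix C treats the wedge setting. Appendix D contains two auxiliary lemmas.

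## A Analysis: Upper bounds (Section 4)

### A.1 Reduction to blocks

We let a strategy *discard* any amount of a resource whose slack column is in $J_0$. This is bookkeeping and takes no time. The *balance* $X$ of a strategy is its consumption plus its discards, minus $b$ times the number of episodes played. If it uses only columns of $J_0$ up to a bounded stopping time $T$, then their reduced costs vanish, so
$$\mathbb E\sum_{t\le T}(\mathrm{LP}-r_{a_t})=-\mathbb E\langle\lambda,X\rangle\le C\,\mathbb E|X|.\tag{5}$$

To *execute* a vector $x\ge0$ is to play each plan $a$ exactly $\lfloor x_a\rfloor$ times and discard $x_i$ of each resource $i$. This changes the balance by $\sum_jx_j\mu_j$, plus the noise, plus a rounding error of norm $O(1)$.

If $-v\in\operatorname{cone}J$, to *cancel $v$ with $J$* is to execute a representation of $-v$ given by Lemma D.1(a). This takes at most $C|v|$ episodes, and the resulting noise $v'$ satisfies
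$$|v'|\le C|v|,\qquad\mathbb E[\,|v'|\mid v\,]\le C|v|^{1/2}.\tag{6}$$

**Lemma A.1.** *Let $\beta>0$. Suppose that for every integer $m\ge1$ there is a strategy, called a block, that ignores the budgets, uses only $J_0$, lasts between $m$ and $Cm$ episodes, and ends with $\mathbb E|X|\le Cm^\beta$. Then $\mathrm{Gap}(K)=O(K^\beta)$.*

*Proof.* After a block of length $T$, each resource is overspent relative to $Tb$ by at most $\min\{|X|,HT\}$. Idle until no resource is overspent. The extended block lasts at most $C_1m$ episodes, for a constant $C_1\ge1$. It surely consumes at most $b$ times its length, and by (5) it loses $O(m^\beta)$.

While $n\ge C_1$ episodes remain, run an extended block with $m=\lfloor n/C_1\rfloor$. Idle at the end. This policy consumes at most $Kb$. Each block shrinks $n$ by a factor of at most $1-1/(2C_1)$, so the losses are dominated by a geometric series with sum $O(K^\beta)$. ∎

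### A.2 Finite depth (Theorem 4.2)

Let $x$ be a feasible solution of (1) supported on $J_\ell$. Execute $(m+|\mathcal P|)x$, which takes between $m$ and $Cm$ episodes. Its noise $v_{\ell-1}$ lies in $L_{\ell-1}$ and satisfies $\mathbb E|v_{\ell-1}|\le C\sqrt m$.

For $k=\ell-1,\dots,0$, cancel $v_k\in L_k$ with $J_k$. The new noise $v_{k-1}$ lies in $L_{k-1}$. By (6), the block lasts $O(m)$ episodes. Its final balance is $v_{-1}+O(1)$, and Jensen's inequality gives $\mathbb E|v_{-1}|\le Cm^{2^{-\ell-1}}$. Apply Lemma A.1. ∎

### A.3 Infinite depth (Theorem 4.2)

This case is a variant of the familiar re-solving argument. The sets $J_k$ stabilize at a sustainable set $J$ whose noises lie in $L(J)$. Let $x$ be a feasible solution supported on $J$, and fix a small $\gamma>0$.

The policy works in stages. With $n$ episodes left and current balance $X$, put $m=\lfloor\gamma n\rfloor$. If $m=0$ or $|X|>m$, stop and idle to the end. Otherwise cancel $X$ with $J$ and execute $(m+|\mathcal P|)x$. By Lemma D.1(b), every column used has its drift in $L(J)$. The balance therefore stays in $L(J)$, rounding errors included.

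A stage lasts between $m$ and $Cm$ episodes, with $C$ independent of $\gamma$. For small $\gamma$, it lasts at most $n/2$ episodes and consumes at most $nb_i-m$ of resource $i$. This amount is available, because $|X|\le m$.

The new balance is $O(1)$ plus a sum of at most $Cm$ independent, bounded, centered vectors. Its norm is at most $Cm$ and its fourth moment is at most $Cm^2$. Hence the policy stops right after this stage with conditional probability at most $Cn^{-2}$. In that case, both the final balance and the number of idle episodes are $O(n)$.

By (5), the loss is at most $C+C\,\mathbb E\sum_{\rm stages}1/n$. This is $O(1)$ because $n$ decreases geometrically. ∎

### A.4 Three resources (Proposition 4.3)

By (4), the spaces $L_0,L_1,L_2$ have dimensions $2,1,0$. Let $\phi$ be a linear functional on $L_0$ with kernel $L_1$.

**A gambling step.** By Lemma D.1(b), $L_1$ is the cone generated by those columns of $J_1$ whose drifts lie in $L_1$. Since $L_2\ne L_1$, one of these columns, say $a^*$, is not in $J_2$. It is a plan, and $\phi(\eta_{a^*})$ is not identically zero.

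Since $-\mu_{a^*}\in\operatorname{cone}J_1$ and $J_1$ is sustainable, some feasible solution $x$ supported on $J_1$ has $x_{a^*}>0$. A *gambling step* draws a plan from $x$ and discards the amounts $x_i$. The resulting increments of the balance are i.i.d., bounded and centered. They lie in $L_0$, and their images under $\phi$ have positive variance. Let $\kappa$ bound the absolute values of these images.

**One round.** Given $v\in L_0$, take gambling steps, starting the walk at $v$. Stop when $|\phi|\le\kappa$ or after $m$ steps. Let $\tau$ be the number of steps and $v+Z$ the endpoint.

The value of $\phi$ cannot cross zero before stopping, so $\mathbb E|\phi(Z)|\le2|\phi(v)|$. Lemma D.2 gives $\Pr(\tau\ge t)\le C|v|/\sqrt t$ for $t>0$. Integrating gives $\mathbb E\min\{\tau,t^2\}\le C|v|t$. By Chebyshev's inequality,
$$\Pr(|Z|\ge t)\le\Pr(\tau>t^2)+Ct^{-2}\,\mathbb E\min\{\tau,t^2\}\le C|v|/t.$$
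The same tail bound holds for $|v+Z|$. Integrating it, and using $\Pr(\tau=m)\le C|v|/\sqrt m$, we obtain
$$\mathbb E|v+Z|^{1/2}\le C|v|^{1/2},\qquad\mathbb E\big[|v+Z|^{1/2};\,\tau=m\big]\le C|v|m^{-1/4}.$$

The round ends in one of two ways.

- If $\tau=m$, cancel $v+Z$ with $J_0$ and end the block. By (6), this contributes at most $C|v|m^{-1/4}$ to the expected norm of the final balance.
- If $\tau<m$, then $v+Z$ is within $O(1)$ of $L_1$. Cancel its projection onto $L_1$ with $J_1$, and pass the new noise $v'\in L_0$ to the next round.

With $v'=0$ in the first case, (6) gives $\mathbb E|v'|\le C|v|^{1/2}$.

**The block.** Follow Appendix A.2 until it produces $v_0\in L_0$, with $\mathbb E|v_0|\le Cm^{1/4}$. Then run at most $k$ rounds. The block lasts $O_k(m)$ episodes. The first case contributes $O_k(1)$ in total, and the last pending noise has expected norm $O_k(m^{2^{-k-2}})$. Since $k$ is arbitrary, Lemma A.1 finishes the proof. ∎

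## B Analysis: Lower bounds (Theorem 4.2)

Fix a dynamic policy, and let $g$ be one plus its loss. Define
$$\bar N_k=\sum_{j\notin J_k}N_j,\qquad\delta_k=\operatorname{dist}(-M,\operatorname{cone}J_k).$$
By (2), $\mathbb E\bar N_0\le Cg$ and $\delta_k\le C\bar N_k$. Also $\delta_k\le|M|$ and $\mathbb E|M|^2\le CK$.

The difference $\bar N_{k+1}-\bar N_k$ counts the plays of plans in $J_k\setminus J_{k+1}$. The noise of each such plan has a nonzero component orthogonal to $L_k$. Apply Lemma D.2 to that component of the accumulated noise, and then apply Lemma D.1(c). This gives
$$\Pr(\bar N_{k+1}-\bar N_k\ge n)\le C\,\mathbb E\delta_k/\sqrt n\qquad(n>0).\tag{7}$$
Taking $k=0$, and using Markov's inequality for $\bar N_0$ together with $g\ge1$, we get
$$\Pr(\bar N_1\ge n)\le Cg/\sqrt n\qquad(n>0).\tag{8}$$

Let the depth $\ell$ be finite, so that $J_{\ell+1}$ is not sustainable. By Farkas' lemma, some vector has inner product at least $1$ with the drift of every plan in $J_{\ell+1}$, and nonnegative inner product with the drift of every slack column in $J_{\ell+1}$. Pairing this vector with the first identity in (2) gives $K\le C(|M|+\bar N_{\ell+1})$. Hence, for some $c_1>0$ and all large $K$,
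$$\Pr(\bar N_{\ell+1}\ge c_1K)\ge1/2.\tag{9}$$

**Depth zero.** Inequalities (8) and (9) give $g\ge c\sqrt K$.

**Depth one.** We may assume $g\le K^{1/4}$. By (8), $\Pr(\bar N_1\ge c_1K/2)\to0$. By (9), for large $K$,
$$\Pr(\bar N_2-\bar N_1\ge c_1K/2)\ge1/4.$$
Now (7) yields $\mathbb E\delta_1\ge c\sqrt K$. Since $\mathbb E\delta_1^2\le CK$, the Paley–Zygmund inequality gives $\Pr(\delta_1\ge c\sqrt K)\ge c$. Thus $\Pr(\bar N_1\ge c\sqrt K)\ge c$, and (8) gives $g\ge cK^{1/4}$. ∎

## C Analysis: Wedge setting (Theorem 5.1)

### C.1 Potential functions

Write $w\in\mathbb R^2$ in polar coordinates $(\rho,\theta)$ with $|\theta|\le\pi$. Define
$$u(w)=\rho^p\cos p\theta,\qquad D(w)=\operatorname{dist}(w,Q),\qquad\mathcal Lf(w)=\mathbb Ef(w+\zeta)-f(w).$$
Outside $Q$ we have $|\theta|<\theta_0$ and $u>0$.

**Lemma C.1.** *There is $\rho_0\ge1$ such that $\mathcal L(u+\theta^2)\ge0\ge\mathcal L(u-\theta^2)$ whenever $w\notin Q$ and $|w|\ge\rho_0$. Moreover, there is a function $U$ on the plane with*
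$$0\le U\le CD^p,\qquad\mathcal LU\ge0,\qquad U(w)\ge c|w|^p-C\ \text{ whenever }\langle w,e\rangle\ge0.$$

*Proof.* The function $u$ is harmonic off the negative axis, and the Laplacian of $\theta^2$ is $2\rho^{-2}$. The third derivatives of both are $O(\rho^{p-3})$ for large $\rho$. Taylor's theorem gives
$$\mathcal L(u\pm\theta^2)=\pm\tfrac12\rho^{-2}+O(\rho^{p-3}).$$
Since $p<1$, the first claim follows.

For $w\notin Q$, put $\varphi=\theta_0-|\theta|\in(0,\pi)$. Then $u=\rho^p\sin p\varphi\le\rho^p\varphi$ and $D\ge\rho\varphi/\pi$. Hence $u\le CD^p$.

Set $U=0$ on $Q$ and $U=(u+\theta^2-C_0)_+$ elsewhere. Choose $C_0\ge\pi^2$ so large that $U=0$ wherever $D\le\rho_0+1$. At a point where $U=0$, the inequality $\mathcal LU\ge0$ is trivial. At a point where $U>0$, all four neighbors lie outside $Q$, so $\mathcal LU\ge\mathcal L(u+\theta^2)\ge0$. Finally, $\cos p\theta\ge\cos(p\pi/2)>0$ on the right half-plane. ∎

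**Lemma C.2.** *Let $m\ge1$ be an integer and $R=\sqrt m$. Run a walk $W$ with steps $\zeta$ from $w_0$. Stop at the first time $\tau$ at which $D(W)\le\rho_0+1$, or $|W|\ge R$, or $m$ steps have been taken. Then*
$$\mathbb E\,D(W_\tau)^{1/2}\le C+C|w_0|^pR^{1/2-p}.$$

*Proof.* If $\tau=0$, the claim follows from $p>1/2$. Otherwise $1\le|w_0|<R$, and up to time $\tau$ the walk stays outside $Q$ and within radius $2R$. By Lemma C.1 and optional stopping, $\mathbb Eu(W_\tau)\le u(w_0)+\pi^2\le C|w_0|^p$.

Since $\cos\theta_0<0$, there is $A$ with $A\cos p\theta-\cos\theta\ge c$ on $[-\theta_0,\theta_0]$. So for $w\notin Q$ with $|w|\le2R$,
$$c|w|\le A(2R)^{1-p}u(w)-\langle w,e\rangle.$$
The last term is a martingale along the walk. Therefore $\mathbb E|W_\tau|\le CR^{1-p}|w_0|^p$.

Also $\mathbb E\tau\le\mathbb E|W_\tau|^2\le2R\,\mathbb E|W_\tau|$. By Markov's inequality, the event that $|W_\tau|\ge R$ or $\tau=m$ has probability at most $C(|w_0|/R)^p$. On this event $D(W_\tau)\le2R$, and off it $D(W_\tau)\le\rho_0+1$. ∎

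### C.2 Upper bound

We construct a block for Lemma A.1. Its balance is half the sum of its steps.

1. Wait $m$ times, and then push until the first coordinate is zero. The expected number of pushes is at most $\sqrt m$. The middle coordinate $w_0$ therefore satisfies $\mathbb E|w_0|^2\le\sqrt m$, and so $\mathbb E|w_0|^p\le m^{p/4}$.
2. Alternate the two pushes until the time $\tau$ of Lemma C.2. The first coordinate stays in $[-1,1]$.
3. Since $-e$ is interior to $Q$, write $W_\tau=q+se$ with $q\in Q$ and $0\le s\le CD(W_\tau)$. Pull $\lfloor s\rfloor$ times, and remove $q$ by slides up to an error $O(1)$.

The block lasts between $m$ and $Cm$ episodes. The first three coordinates end at $O(1)$, and the last has expected magnitude at most $\mathbb E\sqrt s$. By Lemma C.2,
$$\mathbb E|X|\le C+Cm^{p/4}m^{1/4-p/2}\le Cm^{(1-p)/4}.$$
Apply Lemma A.1. ∎

### C.3 Lower bound

Fix a dynamic policy, and use the notation of Appendix B. We may assume that $g\le K^{1/8}$ and that $K$ is large. Here $L_0$ is the subspace with last coordinate zero, and $J_1$ consists of all non-null actions except pull. In particular, $|\Sigma|\le C\bar N_1$ by (3).

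Generate the noise from two independent i.i.d. sequences fixed in advance. Let $S_k$ be the sum of the first $k$ signs assigned to waits. Let $W_k$ be the sum of the first $k$ vectors $\zeta$ assigned to pushes. Let $V_t$ be the sum of the push vectors actually drawn by the end of episode $t$. Then $V_t$ is a martingale, and $U(V_t)$ is a submartingale.

**The walk must end near $Q$.** The middle coordinate of $\Sigma$ equals $V_K$, minus an element of $Q$, minus $N_{\rm pull}\,e$. Hence $D(V_K)\le C\bar N_1$, and (8) gives
$$\Pr(D(V_K)\ge t)\le Cg/\sqrt t\qquad(t>0).\tag{10}$$

**The walk is forced away from $Q$.** Let $n=\lfloor\sqrt K/2\rfloor$. Consider the event that
$$S_k\ge\sqrt K\ \text{ for all }k\in[K/2,K],\qquad\langle W_n,e\rangle\ge\sqrt n,\qquad\bar N_1\le K^{1/3}.$$
The first two conditions hold together with probability at least $c$, by independence, the central limit theorem and Kolmogorov's inequality. The third fails with probability $o(1)$, by (8).

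On this event there are at least $n$ pushes. Suppose instead that there are fewer. Each slide adds the same positive constant to the $e$-component of the middle coordinate, so there are at most $C(n+\bar N_1)$ slides. There are then at least $K/2$ waits. The first coordinate of $\Sigma$ is consequently at least $\sqrt K-n$, contradicting $|\Sigma|\le CK^{1/3}$.

Let $\sigma$ be the episode of the $n$-th push, or $K$ if there is none. On the event above, $V_\sigma=W_n$. Lemma C.1 gives
$$\mathbb EU(V_\sigma)\ge cn^{p/2}\ge cK^{p/4}.\tag{11}$$

**Comparison.** Let $R=4\sqrt K$. Let $\tau$ be the first episode with $D(V_t)\ge R$, or $K$ if there is none. Since $n<R$, we have $\sigma\le\tau$. Also $D(V_\tau)\le R+1$.

If $D(V_\tau)<R$, then $V_K=V_\tau$. Otherwise, Chebyshev's inequality shows that $|V_K-V_\tau|\le R/2$ with conditional probability at least $3/4$. In both cases, $D(V_K)\ge D(V_\tau)/2$ with conditional probability at least $3/4$. So (10) also holds for $D(V_\tau)$, with a larger constant.

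Optional stopping, (11) and $p>1/2$ now give
$$cK^{p/4}\le\mathbb EU(V_\tau)\le C\,\mathbb ED(V_\tau)^p\le Cg\int_0^{R+1}t^{p-3/2}\,dt\le CgK^{p/2-1/4}.$$
Therefore $g\ge cK^{(1-p)/4}$. ∎

### C.4 The endpoint 1/8

When the slides are noisy, $J_1=\{\text{wait},\text{push}_\pm\}$, $J_2=\{\text{wait}\}$ and $J_3=\emptyset$. The depth is $2$, so Theorem 4.2 gives the upper bound.

For the lower bound, the slides are now counted in $\bar N_1$. Thus (10) holds with $|V_K|$ in place of $D(V_K)$, which gives
$$\mathbb E|V_K|^{1/4}\le\int_0^\infty\min\{1,Cg/s^2\}\,ds\le C\sqrt g.$$
Taylor's theorem gives $\mathcal L\rho^{1/4}=\rho^{-7/4}/64+O(\rho^{-11/4})$. Hence, for large $C_0$, the function $U=(\rho^{1/4}-C_0)_+$ satisfies $\mathcal LU\ge0$ everywhere. The argument for (11) yields
$$\mathbb EU(V_K)\ge\mathbb EU(V_\sigma)\ge cK^{1/16}.$$
Therefore $g\ge cK^{1/8}$. ∎

## D Cone and martingale tools

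**Lemma D.1.** *Let $J$ be a set of columns.*

*(a) Every $v\in\operatorname{cone}J$ equals $\sum_{j\in J}x_j\mu_j$ for some $x\ge0$ with $\|x\|_1\le C|v|$.*

*(b) If $x\ge0$ and $\sum_{j\in J}x_j\mu_j\in L(J)$, then $\mu_j\in L(J)$ whenever $x_j>0$.*

*(c) Every centered random vector $Z$ satisfies $\mathbb E\operatorname{dist}(Z,L(J))\le C\,\mathbb E\operatorname{dist}(Z,\operatorname{cone}J)$.*

*Proof.* (a) By Carathéodory's theorem, $v$ is a nonnegative combination of linearly independent drifts. There are finitely many such families.

(b) Let $v$ be the sum. Then $-x_j\mu_j=-v+\sum_{j'\ne j}x_{j'}\mu_{j'}$ lies in $\operatorname{cone}J$.

(c) Write $\operatorname{cone}J=\{z:\langle\phi_s,z\rangle\le0\text{ for all }s\}$ with finitely many unit vectors $\phi_s$. Their common kernel is $L(J)$, so $\operatorname{dist}(z,L(J))\le C\sum_s|\langle\phi_s,z\rangle|$. Since $Z$ is centered,
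$$\mathbb E|\langle\phi_s,Z\rangle|=2\,\mathbb E\langle\phi_s,Z\rangle_+\le2\,\mathbb E\operatorname{dist}(Z,\operatorname{cone}J).\qquad∎$$

The next lemma is a form of the weak-type inequality for square functions (Burkholder, 1966).

**Lemma D.2.** *Let $(Z_t)_{t\le K}$ be a martingale in Euclidean space with $Z_0=0$ and increments of norm at most $\kappa$. Let $N$ count a predictable set of times, at each of which the increment has conditional second moment at least $\nu>0$. Then, for every $n>0$,*
$$\Pr(N\ge n)\le\Big(1+\frac{1+\kappa}{\nu}\Big)\frac{\mathbb E|Z_K|}{\sqrt n}.$$

*Proof.* Since $N$ is an integer, it suffices to treat $n\ge1$. By Doob's inequality, $|Z_t|$ reaches $\sqrt n$ with probability at most $\mathbb E|Z_K|/\sqrt n$.

Let $\tau$ be the first time it does so, or $K$ if there is none. Let $N'$ be the count up to time $\tau$. Then
$$\nu\,\mathbb EN'\le\mathbb E|Z_\tau|^2\le(\sqrt n+\kappa)\,\mathbb E|Z_\tau|\le(\sqrt n+\kappa)\,\mathbb E|Z_K|.$$
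If the level $\sqrt n$ is never reached, then $N=N'$. Markov's inequality for $N'$ completes the proof. ∎
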